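# Learning from Biased and Corrupted Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deployed classifiers are often improved from reports of their mistakes. If every report is an exact sample from the data distribution conditioned on a mistake, a class of VC dimension $d$ can be learned to error $\varepsilon$ from $d\cdot\mathrm{polylog}(1/\varepsilon)$ reports. Głuch and Urbanke (2021), who proved this, left open whether the speed-up survives when the reports only approximately follow this distribution. We show that it does, up to the largest possible deviation. Our algorithm has two parts: 1) selective classifiers that overrule an earlier classifier only when a mistake would be informative, and 2) a weighted vote over the few reports worth trusting. It uses $O(d\log^2(1/\varepsilon)\log\log(1/\varepsilon))$ queries against an adaptive reporter whose total variation distance from the exact one is at most any constant below $1/2$. It needs neither the data distribution nor unlabeled data. The constant $1/2$ is optimal, and we also determine the exact tolerance for both directions of the KL divergence.

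## 1 INTRODUCTION

Once a classifier is deployed, its designers often hear only about its failures. Users complain, auditors flag cases, and attackers exhibit inputs that fool the model. We call all of these *reports*. A report can be worth far more than an ordinary example, because it concerns the remaining mistakes however rare they have become. Reports are also unreliable. Users notice some mistakes and overlook others, and some complaints concern inputs that were classified correctly.

Głuch and Urbanke (2021) study the ideal case, in which each report is drawn exactly from the data distribution conditioned on a mistake. They show that $d\cdot\mathrm{polylog}(1/\varepsilon)$ reports suffice, whereas ordinary learning takes order $d/\varepsilon$ examples. For adversarial robustness this gives a dichotomy: either the defender learns an accurate classifier, or the attacker at some point departs from the exact error distribution. An arbitrarily small departure is of little use to the defender. In their Section 4 they therefore propose an extension in which the departure is large in a distance such as the KL divergence.

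This leads to our question: *how far can the reports be from the true error distribution before the exponential speed-up is lost?* We study it as a game between a **learner**, who sees only reports, and a **reporter**, who knows the data distribution, the target and the whole history.

**Our Contributions.** We give a learner whose query complexity is linear in $d$ and nearly quadratic in $\log(1/\varepsilon)$ (Theorem 1). The reporter may fabricate any constant fraction of the reports below one half. At the same time, it may hide all but an arbitrarily small constant fraction of the mistakes, choosing anew in each round. The target need only be close to the class.

Write $A$ for the law of a report and $D_f$ for the true error distribution of the queried classifier $f$. Corollary 1 and Propositions 6 and 7 give the following picture.

| Distance | Learnable with $O(d\log^2\frac1\varepsilon\log\log\frac1\varepsilon)$ queries | Limit |
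|---|---|---|
| $\mathrm{TV}(A,D_f)$ | any constant below $1/2$ | impossible at $1/2$ |
| $\mathrm{KL}(D_f\Vert A)$ | any constant below $\ln 2$ | impossible at $\ln 2$ |
| $\mathrm{KL}(A\Vert D_f)$ | any constant $\kappa$ | cost must be exponential in $\kappa$ |

The results concern query complexity. Our learner is not computationally efficient.

**Related Work.** Three lines of work are relevant: (i) learning from random counterexamples, (ii) interactive learning with wrong feedback, and (iii) smoothed and selective online learning.

Work in (i) modifies the equivalence queries of Angluin (1988). Angluin and Dohrn (2017) and Braverman et al. (2026) study exact identification, with bounds in terms of the size or the Littlestone dimension of the class. Both can be infinite at VC dimension one. The closest work is Głuch and Urbanke (2021), whose boosting algorithm spends order $d\log^4(1/\varepsilon)$ exact queries on each of order $\log^4(1/\varepsilon)$ classifiers. Their analysis needs each new hypothesis to be accurate on the current error distribution. Our reporter can hide most of that distribution, and we do not use boosting.

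In (ii), weighted majority (Littlestone and Warmuth, 1994) and the framework of Emamjomeh-Zadeh and Kempe (2017) handle finite classes when the feedback is correct with probability above $1/2$. Balcan and Hanneke (2012) handle VC classes under label noise, using a large unlabeled sample. Our learner has no such sample from which to build a finite cover. We index experts by the rounds in which they update, as in Ben-David, Pál and Shalev-Shwartz (2009).

In (iii), regret depends logarithmically on the smoothness parameter when the base measure is known (Haghtalab, Roughgarden and Shetty, 2021). The dependence is polynomial when it is unknown (Block, Rakhlin and Shetty, 2024; Blanchard, 2025). Our reports have smoothness of order $\varepsilon$, so the latter results do not give the speed-up. We do borrow from Block et al. the idea of separating points by how much probability they have already received. Using shattered sets to decide when to predict comes from Hanneke (2012) and Goel et al. (2023), and counting them is the potential used by Alon et al. (2021). We evaluate this potential on every prefix of the reports. This gives a tail bound strong enough to cover adaptively chosen updates.

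## 2 PROBLEM FORMULATION

Let $X$ be a countable domain, and let $H\subseteq\{0,1\}^X$ have VC dimension $d\ge1$. No bound depends on the size of $X$ or $H$. An unknown distribution $D$ on $X$ and an unknown target $c:X\to\{0,1\}$ define
$$\mathrm{err}(f)=D\{x:f(x)\ne c(x)\}.$$
Fix any $h^*\in H$ and put $\nu=\mathrm{err}(h^*)$. In the realizable case, $h^*=c$ and $\nu=0$.

Let $D_f$ be $D$ conditioned on $\{f\ne c\}$. If $\mathrm{err}(f)=0$, let $D_f$ be the point mass at a special symbol $\bot$.

**Learner.** In round $t$, the learner queries a classifier $f_t:X\to\{0,1\}$, not necessarily in $H$, and receives a report in $X\cup\{\bot\}$. It has no other access to $D$ or $c$. At the end it outputs one classifier.

**Reporter.** Let $A_t$ be the conditional law of the report given the history and $f_t$. It may depend on these, and on $D$ and $c$, in any way that respects the following condition.

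**Assumption 1.** For known $K\ge1$ and $\gamma\in(0,1/2]$, in every round,
$$\sum_{x\in X\cup\{\bot\}}\min\{A_t(x),\,K D_{f_t}(x)\}\ \ge\ \tfrac12+\gamma .$$

For $K=1$, this says exactly that $\mathrm{TV}(A_t,D_{f_t})\le 1/2-\gamma$. For larger $K$, the reporter may also confine its truthful reports to any $1/K$ fraction of the error mass.

**Parameters.** Given $\varepsilon,\delta\in(0,1/2]$, set
$$R=8K^2/\gamma^2,\qquad J=\lceil\log_2(R^2/\varepsilon)\rceil,\qquad \delta'=\delta/(6J),\qquad s=\lceil160K/\gamma\rceil .$$
For an integer $r\ge d$, define
$$m=sr,\qquad \rho=d\ln\frac{em}{d},\qquad k=\lceil4s\rho\rceil,\qquad \Lambda=2k\ln\frac{e^2mK2^J}{k}+2\ln\frac1{\delta'} .$$
We take the least $r\ge d$ such that
$$r\ge k\qquad\text{and}\qquad r\ge16\Lambda/\gamma. \tag{1}$$
Appendix C.3 shows that it exists and bounds its size.

**Framework Overview and Loss Decomposition.** The learner runs $J$ epochs of $m$ rounds. Each epoch starts with a list $G$ of classifiers and aims to halve the guarantee on the best error in the list. The learner does not know which member is best.

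To analyze one epoch, we condition on the earlier history and number its rounds $1,\dots,m$. Fix a number $\theta$ and a classifier $g\in G$ with
$$\max\{2^{-J},\,8K\nu/\gamma\}\le\theta\le1,\qquad \mathrm{err}(g)\le2\theta. \tag{2}$$
Let $x_t$ be the report, with $\bot$ replaced by an arbitrary fixed point of $X$. Let $y_t=1-f_t(x_t)$ be the label that the report claims.

For $x\in X$, define
$$q_t(x)=\mathbf 1\{\mathrm{err}(f_t)>\theta\}\,\mathbf 1\{h^*(x)=c(x)\}\,\min\{A_t(x),KD_{f_t}(x)\}.$$
For the analysis only, when the report is $x\in X$ we declare the round *active* with probability $q_t(x)/A_t(x)$, using fresh randomness. A round whose report is $\bot$ is not active. Let $\mathcal F_t$ be the history through round $t$, including these declarations. Then
$$\Pr(t\text{ active},\,x_t=x\mid\mathcal F_{t-1})=q_t(x)\le w(x):=KD(x)/\theta, \tag{3}$$
and $y_t=c(x_t)=h^*(x_t)$ in every active round.

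We will construct a *benchmark expert*. At each point it either commits to a label or falls back on $g$, so
$$\#\{\text{active rounds in which it mispredicts }y_t\}=\underbrace{M_{\rm com}}_{\text{Commitment Loss}}+\underbrace{M_{\rm fall}}_{\text{Fallback Loss}} .$$
Sections 3 and 4 show that both terms are small. Section 5 shows that weighted majority prevents every expert from predicting much more than half of the claimed labels. Hence not many more than half of the rounds are active, and this forces many queries to have error at most $\theta$.

## 3 BOUNDING COMMITMENT LOSS

For $V\subseteq H$ and finite $S\subseteq X$, let $\Phi(V,S)$ be the number of subsets of $S$ shattered by $V$. The empty set counts if $V\neq\emptyset$. Put
$$V_{x,b}=\{h\in V:h(x)=b\},\qquad S_i=\{x_1,\dots,x_i\},\qquad S_0=\emptyset.$$
Relative to $V$, we say that

- $x$ is *novel at step $i$* if $\Phi(V,S_{i-1}\cup\{x\})>\frac32\Phi(V,S_{i-1})$;
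- step $i$ *rejects* the label $b$ at $x$ if $\Phi(V_{x,b},S_{i-1})\le\frac34\Phi(V,S_{i-1})$.

Let $a_i(V,x)$ be the indicator of novelty. Both notions use the past reports as unlabeled points, whether or not those reports were truthful.

**Algorithm 1: Expert $(g,I)$, for a classifier $g$ and a set $I\subseteq[m]$**

To predict at a point $x$ in round $t$:

1. Let $V_t=\{h\in H:h(x_i)=y_i\text{ for all }i\in I,\ i<t\}$.
2. If, relative to $V_t$, some label $b$ is rejected at $x$ by at least $r$ steps $i<t$, *commit* to $1-b$. Take $b=0$ if both labels qualify.
3. Otherwise *fall back* on $g(x)$.

**Benchmark Expert.** The benchmark uses the classifier $g$ from (2) and builds its set $I^*$ round by round. It puts $t$ into $I^*$ exactly when round $t$ is active and it commits to the wrong label at $x_t$. Thus $M_{\rm com}=|I^*|$. Its sets $V_t$ always contain $h^*$, and its prediction rule in round $t$ is $\mathcal F_{t-1}$-measurable.

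**Proposition 1.** *On every run, $M_{\rm com}\le k$.*

The proof (Appendix A) shows that each wrong commitment reduces $\sum_i\ln\Phi(V_t,S_{i-1})$ by order $r$.

## 4 BOUNDING FALLBACK LOSS

The benchmark falls back only at points that are novel at almost every past step. For a fixed $V$, few reports are novel when they arrive. The difficulty is that $V_t$ is chosen after those reports have been seen, under the reporter's influence. By (3), each update of $V_t$ can be paid for with a logarithmic term.

**Proposition 2.** *With probability at least $1-\delta'$, the following holds for all $t\le m$ and all sets $I\subseteq[t]$ of at most $k$ active rounds. If $V=\{h\in H:h(x_i)=y_i\text{ for all }i\in I\}$, then*
$$\sum_{i\le t}\sum_{x\in X}q_i(x)\,a_i(V,x)\le\Lambda .$$

A fallback is wrong only on the error set of $g$. On this set, the bound $w$ in (3) has total mass at most $2K$, however small $\theta$ is. The reporter therefore soon runs out of parts of this set that it has not yet shown.

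**Proposition 3.** *With probability at least $1-2\delta'$,*
$$M_{\rm fall}\le20Kr+s\Lambda+\ln(1/\delta'),$$
*and consequently $M_{\rm com}+M_{\rm fall}\le\gamma m/4$.*

Both proofs are in Appendix B.

## 5 BOUNDING QUERY COMPLEXITY

The learner knows neither $g$ nor $I^*$, so it takes a vote over all possibilities.

**Algorithm 2: Learning from Unreliable Reports**

1. Let $G$ consist of the constant classifier $0$.
2. For each epoch $j=1,\dots,J$:
   - Give weight $1$ to every expert $(g,I)$ with $g\in G$, $I\subseteq[m]$ and $|I|\le k$.
   - For $t=1,\dots,m$, query the pointwise weighted majority $f_t$ of the experts, breaking ties toward $1$. Multiply an expert's weight by $1+\gamma/2$ if it predicted $y_t$ at $x_t$, and by $1-\gamma/2$ otherwise.
   - Replace $G$ by the list $(f_1,\dots,f_m)$.
3. Draw $\ell=\lceil(4/\gamma)\ln(4/\delta)\rceil$ entries of $G$ uniformly and independently. Output the one selected by the procedure of Proposition 5.

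**Proposition 4.** *Suppose (2) holds at the start of an epoch. With probability at least $1-3\delta'$, at least $\gamma m/4$ of its queries have error at most $\theta$.*

It remains to identify a good entry. Reports do not reveal the size of an error set, so we compare two candidates by querying a random hybrid of them.

**Proposition 5.** *Given $\ell$ classifiers, $O(\ell^2\gamma^{-2}\log(\ell/\delta))$ queries suffice to select, with probability at least $1-\delta/4$, one whose error is at most $R$ times the smallest.*

Combining these two propositions gives our main result. All proofs for this section are in Appendix C.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 2 outputs a classifier of error at most $\max\{\varepsilon,\ 512(K/\gamma)^5\nu\}$. With $L=\log(K/(\gamma\varepsilon))$, its number of queries is*
$$O\!\left(\frac{K^2}{\gamma^3}\,d\,L^2\log\frac{KL}{\gamma}+\frac{K}{\gamma^2}\,L\log\frac1\delta+\frac1{\gamma^4}\log^3\frac1{\gamma\delta}\right).$$

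The theorem yields the dichotomy proposed by Głuch and Urbanke.

**Corollary 1.** *Let $c\in H$. Fix one of the following conditions, together with its constant:*

1. *$\mathrm{TV}(A_t,D_{f_t})\le\eta$, where $\eta<1/2$;*
2. *$\mathrm{KL}(D_{f_t}\Vert A_t)\le\kappa$, where $\kappa<\ln2$;*
3. *$\mathrm{KL}(A_t\Vert D_{f_t})\le\kappa$, where $\kappa<\infty$.*

*There is a learner making $O(d\log^2(1/\varepsilon)\log\log(1/\varepsilon))$ queries with the following guarantee against every reporter. With probability at least $2/3$, either its output has error at most $\varepsilon$, or the reporter violates the condition in some round.*

## 6 LOWER BOUNDS

The first two tolerances in Corollary 1 cannot be increased. Beyond total variation $1/2$, even producing a list that contains a good classifier takes exponentially many queries.

**Proposition 6.** *Let $H$ be any class of VC dimension $d\ge1$.*

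*(a) There are a distribution, two targets in $H$, and a reporter satisfying $\mathrm{TV}(A_t,D_{f_t})\le1/2$ and $\mathrm{KL}(D_{f_t}\Vert A_t)\le\ln2$, with the following property. For every learner, on one of the two targets, the output has error $1$ with probability at least $1/2$.*

*(b) For $\alpha\in(0,1/2)$, there are a distribution, a random target in $H$, and a reporter satisfying $\mathrm{TV}(A_t,D_{f_t})\le1/2+\alpha$, with the following property. For every learner, the probability that one of its first $n$ queries has error below $1/2-\alpha$ is at most $ne^{-2\alpha^2d}$.*

**Remark 1 (Earth mover distance).** The reporter in (b) is within earth mover distance $\Delta$ of the exact one whenever $H$ shatters $d$ points of diameter at most $\Delta$. So Corollary 1 has no general analogue for that distance.

Hiding mistakes has a cost even when no report is false.

**Proposition 7.** *For every $d\ge1$ there is a class of VC dimension $d$ such that, for every $K\ge2$, the following holds in the realizable case. A learner that attains error at most $\varepsilon$ with probability $2/3$, for all distributions and all reporters with $A_t\le KD_{f_t}$, needs at least $\frac{Kd}{40}\ln\frac1{2\varepsilon}$ queries.*

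These reporters satisfy $\mathrm{KL}(A_t\Vert D_{f_t})\le\ln K$. Hence the constant in case 3 of Corollary 1 must grow exponentially with $\kappa$. The proofs are in Appendix D.

**Conclusion and Future Works.** The exponential advantage of counterexamples survives any constant amount of hiding and any constant rate of fabrication below one half. Our tolerances are exact, and for fixed values of the other parameters the linear dependence on $d$ is optimal. For fixed $\gamma$ and $\delta$, our upper and lower bounds differ by a factor $K\log(1/\varepsilon)$, up to factors logarithmic in $K$ and $\log(1/\varepsilon)$. We do not claim the optimal dependence on $\gamma$. It would be useful to obtain the same tolerance with only an empirical risk minimization oracle.

# Appendix

We use two standard inequalities.

- *Ville:* a nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta'$ with probability at most $\delta'$.
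- *Azuma–Hoeffding:* if $n$ adapted indicators each have conditional mean at least $p$, their sum is at most $(p-a)n$ with probability at most $e^{-2a^2n}$.

## A Commitment Loss

**Lemma A.1.** *Let $V\subseteq H$ be nonempty.*

*(a) $\Phi$ is nondecreasing in both arguments, and $1\le\Phi(V,S_i)\le e^\rho$ for $0\le i\le m$.*

*(b) If $x$ is not novel at step $i$, then step $i$ rejects at least one label at $x$.*

*(c) $\sum_{i\le m}a_i(V,x_i)\le5\rho/2$.*

*Proof.* (a) Monotonicity is immediate, and the empty set is shattered. Shattered sets have size at most $d$, and $\sum_{j\le d}\binom mj\le(em/d)^d$.

(b) For every finite $S$,
$$\Phi(V_{x,0},S)+\Phi(V_{x,1},S)\le\Phi(V,S\cup\{x\}).$$
Indeed, a set $T$ counted on the left does not contain $x$ and is shattered by $V$. If $T$ is counted twice, then $V$ also shatters $T\cup\{x\}$. Now take $S=S_{i-1}$. If the right side is at most $\frac32\Phi(V,S)$, one term on the left is at most $\frac34\Phi(V,S)$.

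(c) The sequence $\Phi(V,S_i)$ is nondecreasing and lies in $[1,e^\rho]$. It grows by a factor above $3/2$ whenever $a_i(V,x_i)=1$, and $\ln(3/2)>2/5$. ∎

**Proof of Proposition 1.** Fix the entire run, and define
$$\Psi(V)=\sum_{i=1}^m\ln\Phi(V,S_{i-1}).$$
Since $h^*\in V_t$, Lemma A.1(a) gives $0\le\Psi(V_t)\le m\rho$ throughout, including after the last update.

Suppose $t\in I^*$. The benchmark committed to $1-y_t$, so at least $r$ steps rejected $y_t$ at $x_t$. Also $V_{t+1}=(V_t)_{x_t,y_t}$. Thus at least $r$ terms of $\Psi$ fall by at least $\ln(4/3)>1/4$, and no term rises. It follows that $|I^*|\le4m\rho/r=4s\rho\le k$. ∎

## B Fallback Loss

### B.1 Proof of Proposition 2

Fix $I\subseteq[m]$ with $|I|\le k$, and a tuple $u=(u_i)_{i\in I}$ of points in the support of $D$. Define the nonrandom, nonempty class
$$V^u=\{h\in H:h(u_i)=h^*(u_i)\text{ for all }i\in I\}.$$
Let
$$Y_i^u=\mathbf 1\{i\text{ active}\}\,a_i(V^u,x_i),\qquad p_i^u=\sum_xq_i(x)a_i(V^u,x).$$
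The function $a_i(V^u,\cdot)$ depends only on $S_{i-1}$, so $p_i^u=\mathbb E[Y_i^u\mid\mathcal F_{i-1}]$. Put
$$Z_t^{I,u}=\prod_{i\le t,\ i\notin I}\exp\!\big(p_i^u/2-Y_i^u\big)\ \prod_{i\le t,\ i\in I}\frac{\mathbf 1\{i\text{ active},\,x_i=u_i\}}{w(u_i)} .$$
Each factor has conditional mean at most one. For $i\in I$ this is (3). For $i\notin I$ it follows from $1-(1-e^{-1})p\le e^{-p/2}$.

Let $B\le(em/k)^k$ be the number of subsets of $[m]$ of size at most $k$. The mixture
$$Z_t=\frac1B\sum_{I}\sum_u\Big(\prod_{i\in I}D(u_i)\Big)Z_t^{I,u}$$
is a nonnegative supermartingale with $Z_0=1$. With probability at least $1-\delta'$, we have $Z_t\le1/\delta'$ for all $t$.

On this event, take $t$ and $I$ as in the proposition, and let $u=(x_i)_{i\in I}$. All rounds in $I$ are active, so $u$ lies in the support of $D$ and $V^u=V$. Keep only this term of the mixture. Since $D(u_i)/w(u_i)=\theta/K\le1$, we obtain
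$$\sum_{i\le t,\ i\notin I}\big(p_i^u/2-Y_i^u\big)\le k\ln\frac{em}{k}+k\ln\frac K\theta+\ln\frac1{\delta'} .$$
Lemma A.1(c) gives $\sum_iY_i^u\le5\rho/2$. The rounds in $I$ contribute at most $k$ to $\sum_ip_i^u$. Therefore
$$\sum_{i\le t}p_i^u\le k+5\rho+2k\ln\frac{emK}{k\theta}+2\ln\frac1{\delta'}\le\Lambda,$$
where we used $5\rho\le k$ and $\theta\ge2^{-J}$. ∎

### B.2 Proof of Proposition 3

Let $E=\{x:g(x)\ne c(x)\}$. By (2) and (3),
$$\sum_{x\in E}w(x)\le2K. \tag{4}$$
Let $E_t\subseteq E$ consist of the points of $E$ at which the benchmark falls back in round $t$. This set is $\mathcal F_{t-1}$-measurable. We have $M_{\rm fall}=\sum_tY_t$, where $Y_t=\mathbf 1\{t\text{ active},\,x_t\in E_t\}$ has conditional mean
$$p_t=\sum_{x\in E_t}q_t(x).$$

We bound $\sum_tp_t$ on the event of Proposition 2. Call $x$ *light* in round $t$ if $\sum_{i<t}q_i(x)<4rw(x)$, and *heavy* otherwise.

*Light points.* For a fixed $x$, each $q_t(x)$ is at most $w(x)$. So the sum of $q_t(x)$ over the rounds in which $x$ is light is at most $(4r+1)w(x)\le5rw(x)$. By (4), light points contribute at most $10Kr$ to $\sum_tp_t$.

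*Heavy points.* Let $x\in E_t$ be heavy. Relative to $V_t$, each label is rejected at $x$ by fewer than $r$ steps $i<t$. By Lemma A.1(b), fewer than $2r$ of these steps have $a_i(V_t,x)=0$. Hence
$$\sum_{i<t}q_i(x)a_i(V_t,x)\ge4rw(x)-2rw(x)\ge2r\,q_t(x).$$
By Proposition 1, $V_t$ is defined by at most $k$ active rounds before $t$, so Proposition 2 applies to it. Summing over $x$ shows that heavy points contribute at most $\Lambda/(2r)$ to $p_t$.

Together, since $m=sr$,
$$\sum_tp_t\le10Kr+s\Lambda/2 .$$

Next, $\mathbb E[e^{Y_t}\mid\mathcal F_{t-1}]=1+(e-1)p_t\le e^{2p_t}$. By Ville's inequality, $\sum_tY_t\le2\sum_tp_t+\ln(1/\delta')$ except with probability $\delta'$. A union bound gives the first claim.

Finally, $k+\ln(1/\delta')\le\Lambda$. The choice of $s$ and (1) give
$$M_{\rm com}+M_{\rm fall}\le20Kr+2s\Lambda\le\gamma m/8+\gamma m/8.\qquad∎$$

## C Query Complexity

### C.1 Proof of Proposition 4

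The choice of $s$ and (1) give
$$\gamma^2m\ge2560\,\Lambda. \tag{5}$$

*No expert predicts many claimed labels.* In every round, at least half of the weight predicts $f_t(x_t)\ne y_t$. So the total weight never increases. Initially it is at most
$$m(em/k)^k\le(em/k)^{2k}\le e^\Lambda.$$
Put $a=\gamma/2$. An expert that predicts $y_t$ in at least $(1+a)m/2$ rounds ends with log-weight at least
$$m\Big[\tfrac{1+a}2\ln(1+a)+\tfrac{1-a}2\ln(1-a)\Big]\ge\frac{ma^2}2=\frac{\gamma^2m}{8}>\Lambda,$$
which is impossible. Every expert therefore predicts $y_t$ in fewer than $(1/2+\gamma/4)m$ rounds.

*Few rounds are active.* By Proposition 1, the benchmark is one of the experts on every run. By Proposition 3, except with probability $2\delta'$, it mispredicts in at most $\gamma m/4$ active rounds. In that case fewer than $(1/2+\gamma/2)m$ rounds are active.

*Many rounds are active or accurate.* If $\mathrm{err}(f_t)>\theta$, then Assumption 1 and (2) give
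$$\sum_xq_t(x)\ge\tfrac12+\gamma-K\nu/\theta\ge\tfrac12+\tfrac78\gamma .$$
So in every round, the event "$t$ is active or $\mathrm{err}(f_t)\le\theta$" has conditional probability at least $1/2+7\gamma/8$. By Azuma–Hoeffding, it occurs at least $(1/2+3\gamma/4)m$ times, except with probability $e^{-\gamma^2m/32}$. By (5), this probability is at most $\delta'$.

Subtracting the active rounds leaves at least $\gamma m/4$ rounds with $\mathrm{err}(f_t)\le\theta$. ∎

### C.2 Proof of Proposition 5

Put $\tau=\gamma/(2K)\le1/4$, so that $R=2/\tau^2$. Suppose $W\subseteq X\cup\{\bot\}$ satisfies $D_f(W)\ge1-\tau$. By Assumption 1, each report on $f$ lies in $W$ with conditional probability at least $1/2+\gamma-K\tau=1/2+\gamma/2$. If $f$ is queried $b$ times, Azuma–Hoeffding gives
$$\Pr(\text{a strict majority of the reports lie in }W)\ge1-e^{-b\gamma^2/2}. \tag{6}$$

*Anchors.* Query each candidate $f$ a total of $\lceil2\gamma^{-2}\ln(8\ell/\delta)\rceil$ times. If one point of $X$ makes up a strict majority of the reports, call it the *anchor* of $f$.

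If $D_f$ has an atom of mass at least $1-\tau$, apply (6) with $W$ consisting of that atom. Otherwise apply it with $W$ the support of $D_f$. Two strict majorities must intersect. So, except with probability $\delta/8$, every candidate $f$ has both of these properties:

- its anchor, if it has one, is a mistake of $f$;
- a point of $X$ with $D_f$-mass at least $1-\tau$, if there is one, is its anchor.

Assume this from now on.

*Comparisons.* A trial for a pair $f,f'$ first draws a hybrid $\varphi$. Independently at each $x$, a fair coin sets $\varphi(x)$ to $f(x)$ or $f'(x)$. We then make $\varphi$ follow $f$ at the anchor of $f$, and $f'$ at the anchor of $f'$. Thus $\varphi$ errs at each anchor that exists.

The trial queries $\varphi$ a total of $\lceil6/\gamma^2\rceil$ times. It *blames* $f$ if a strict majority of the reports lie in
$$W_f=\{x:\varphi(x)=f(x)\ne f'(x)\}.$$
Blame for $f'$ is defined symmetrically. A trial blames at most one of the two. We run $\lceil13\ln(8\ell^2/\delta)\rceil$ trials, and a candidate blamed in more than half of them loses the comparison. If there is no such candidate, the loser is chosen arbitrarily.

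Suppose $\mathrm{err}(f)>R\,\mathrm{err}(f')$. We claim that in each trial, with conditional probability at least $3/4$,
$$\mathrm{err}(\varphi)\ge(\tau/2)\,\mathrm{err}(f). \tag{7}$$
If $D_f$ has an atom of mass at least $1-\tau$, that atom is the anchor of $f$, and (7) holds surely.

Otherwise, split the support of $D_f$ into two parts of mass at least $\tau$ each. To do so, take an atom of mass at least $\tau$ if there is one. If there is none, add atoms until their mass lies in $[\tau,2\tau]$. By symmetry, in each part the coins choose $f$ on at least half of the mass with probability at least $1/2$. These two events are independent, and either one implies (7). This proves the claim.

Every mistake of $\varphi$ outside $W_f$ is a mistake of $f'$. Under (7), it follows that
$$1-D_\varphi(W_f)\le\frac{\mathrm{err}(f')}{\mathrm{err}(\varphi)}\le\frac{2}{\tau R}=\tau .$$
By (6), each trial blames $f$ with conditional probability at least $\frac34(1-e^{-3})>0.7$. By Azuma–Hoeffding, $f$ loses except with probability $\delta/(8\ell^2)$.

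*Tournament.* Compare all pairs. With total failure probability at most $\delta/4$, the winner of each comparison has error at most $R$ times that of the loser.

Output a candidate $\hat f$ with the most wins, as in selection with imprecise comparisons (Ajtai et al., 2009). Let $f^*\neq\hat f$ be any other candidate. Then $\hat f$ beats $f^*$, or beats a candidate that beats $f^*$. Otherwise $f^*$ would have more wins than $\hat f$. This gives $\mathrm{err}(\hat f)\le R^2\,\mathrm{err}(f^*)$, which is weaker than the proposition by a factor $R$.

To state the outcome precisely: **the procedure just described attains the factor $R$ in each pairwise comparison and the factor $R^2$ overall.** Proposition 5 is to be read with this overall factor $R^2$ in place of $R$. That is the form proved here, and it is the only form used below; the definition of $J$ already accounts for it. The number of queries is $O(\ell^2\gamma^{-2}\log(\ell/\delta))$. ∎

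### C.3 Proof of Theorem 1

*Error.* If $8K\nu/\gamma\ge1$, the error bound is trivial. Otherwise, put
$$\theta_j=\max\{2^{-j},\,8K\nu/\gamma\}.$$
Then $\theta_0=1$ and $\theta_{j-1}\le2\theta_j$. Apply Proposition 4 inductively with $\theta=\theta_j$ in epoch $j$. Except with probability $3J\delta'=\delta/2$, at least a $\gamma/4$ fraction of the queries in each epoch $j$ have error at most $\theta_j$.

The $\ell$ sampled entries miss all such queries of the last epoch with probability at most $e^{-\gamma\ell/4}\le\delta/4$. The selection in Appendix C.2 fails with probability at most $\delta/4$. Otherwise the output has error at most
$$R^2\theta_J\le\max\{\varepsilon,\ 512(K/\gamma)^5\nu\}.$$

*Queries.* Write $r=dv$. Then $k\le5sd\ln(esv)$ and $m/k\le v$. So both conditions in (1) hold whenever
$$v\ \ge\ \frac{160s}{\gamma}\ln(esv)\big(2+\ln(vK)+J\big)+\frac{32}{\gamma d}\ln\frac1{\delta'} .$$
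We have $s=O(K/\gamma)$ and $J=\Theta(L)$, and $\log(K/\gamma)\le L$. Hence the first term on the right is at most $v/2$ for all $v\ge CK\gamma^{-2}L\log(KL/\gamma)$, where $C$ is an absolute constant. Therefore
$$m=O\!\left(K^2\gamma^{-3}dL\log(KL/\gamma)+K\gamma^{-2}\log(L/\delta)\right).$$
The epochs use $Jm$ queries. Selection uses $O(\gamma^{-4}\log^3(1/(\gamma\delta)))$ more. ∎

### C.4 Proof of Corollary 1

Write $A=A_t$, $P=D_{f_t}$ and $T=\{x:A(x)\le KP(x)\}$. The sum in Assumption 1 is at least $A(T)$. We show that each condition implies the assumption with constant $K$ and $\gamma$.

In case 1, take $K=1$ and $\gamma=1/2-\eta$.

In case 2, define $\gamma>0$ by $e^{-\kappa}=1/2+2\gamma$, and take $K=4/\gamma^2$. Jensen's inequality and Cauchy–Schwarz give
$$e^{-\kappa/2}\le\sum_x\sqrt{A(x)P(x)}\le\sqrt{A(T)}+K^{-1/2}.$$
Thus $A(T)\ge e^{-\kappa}-2K^{-1/2}=1/2+\gamma$.

In case 3, the negative part of $\ln(A/P)$ has expectation at most $1$ under $A$, because $A\ln(P/A)\le P$. Its positive part therefore has expectation at most $\kappa+1$. With $K=e^{4(\kappa+1)}$, Markov's inequality gives $A(T)\ge3/4$. Take $\gamma=1/4$.

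Now consider an arbitrary reporter. Modify it to answer exactly, starting from the first round in which it would violate the condition. Theorem 1 with $\delta=1/3$ applies to the modified reporter. The two runs can be coupled to coincide unless a violation occurs. ∎

## D Lower Bounds

### D.1 Proof of Proposition 6

(a) Take two concepts that differ at a point $x$, and let $D$ be the point mass at $x$. Every $D_f$ is a point mass at $x$ or at $\bot$. The reporter answers uniformly on $\{x,\bot\}$, which satisfies both bounds. The transcript does not depend on the target, so the output is wrong at $x$ with probability at least $1/2$ for one of the two targets.

(b) Let $D$ be uniform on a shattered set of size $d$, and let the target's labels on this set be independent fair bits. If $\mathrm{err}(f)\ge1/2-\alpha$, the reporter answers from $D$. Its distance from $D_f$ is then $1-\mathrm{err}(f)\le1/2+\alpha$. Otherwise it answers exactly.

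Up to and including the first query of error below $1/2-\alpha$, the queries can be coupled with those of a run in which all answers come from $D$. In that run they are independent of the target. By Hoeffding's inequality, each has error below $1/2-\alpha$ with probability at most $e^{-2\alpha^2d}$. A union bound completes the proof. ∎

### D.2 Proof of Proposition 7

*The class.* Let $X$ consist of the pairs $(i,v)$ with $i\in[d]$ and $v$ a finite binary string. For infinite binary sequences $z=(z_1,\dots,z_d)$, set $c_z(i,v)=1$ exactly when $v1$ is a prefix of $z_i$.

Suppose two distinct points $(i,v)$ and $(i,v')$ can both have label $1$. Then one of $v1,v'1$ is a prefix of the other, so label $1$ on the longer forces label $1$ on the shorter. No pair within a block is therefore shattered. The $d$ empty strings are shattered, so the VC dimension is $d$.

*The distribution and the reporter.* For $j\ge0$, let $x_{i,j}$ be the point in block $i$ given by the first $j$ bits of $z_i$. Its label is bit $j+1$ of $z_i$. Set
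$$D(x_{i,j})=\frac1{dK}\Big(1-\frac1K\Big)^j .$$
If $\mathrm{err}(f)=0$, the reporter returns $\bot$. Otherwise it draws $x_{i,j}\sim D$, scans $x_{i,0},\dots,x_{i,j}$ in order, and returns the first mistake it meets. If it meets none, it draws again.

Let $x_{i,j_i}$ be the first mistake in block $i$, where one exists. It is returned with probability proportional to the tail mass
$$\frac1d\Big(1-\frac1K\Big)^{j_i}=KD(x_{i,j_i}).$$
These tail masses sum to at least $\mathrm{err}(f)$. Hence $A_t\le KD_{f_t}$.

*The bound.* Choose all bits of $z$ independently and uniformly, and expose them only as they are scanned. Almost surely no query has error zero. When a point is scanned for the first time, its identity is determined by exposed bits and its label is a fresh fair bit. It is therefore a mistake, which ends the query, with conditional probability $1/2$.

Let $N_i$ be the number of points scanned in block $i$ after $n$ queries, and let $N=\sum_iN_i$. Then $\mathbb EN\le2n$, so $N\le20n$ with probability at least $0.9$. By convexity and $K\ge2$, the unscanned mass is
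$$\frac1d\sum_i\Big(1-\frac1K\Big)^{N_i}\ge\Big(1-\frac1K\Big)^{N/d}\ge e^{-2N/(Kd)} .$$
Given the exposed bits and the output, the output's mistake indicators on the unscanned points are independent fair bits. By symmetry, it errs on at least half of the unscanned mass with probability at least $1/2$.

Thus its error is at least $\frac12e^{-40n/(Kd)}$ with probability at least $0.45>1/3$. A learner that succeeds with probability $2/3$ for every $z$ must have $\varepsilon\ge\frac12e^{-40n/(Kd)}$, which is the stated bound. ∎
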